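\documentclass[12pt, a4paper]{amsart}

\usepackage{amsmath, amsthm, amssymb}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\wt}{\widetilde}

\begin{document}

\title[Decay rate and controller order]{Decay rate versus controller order in boundary feedback control of an anti-stable wave equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the best exponential decay rate which a linear output feedback controller of order $N$ can give to a linearized wave equation with in-domain damping $\lambda\geq 0$ and a dynamic anti-damping boundary condition. If the velocity is measured at the controlled end, this rate is asymptotic to $\ell N$, where $\ell=0.6627\dots$ is the Laplace limit. If it is measured only at the anti-damped end and $\lambda>0$, the rate is $\frac12\log N+O(1)$. With both measurements it lies asymptotically between $2\ell N$ and $3\ell N$. The lower bounds carry over locally to the non-linear drilling model. These results quantify a stability theorem of Apkarian and Noll.

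\medskip\noindent
{\bf Key words:} Wave equation $\cdot$ anti-damping boundary $\cdot$ fixed-order controller $\cdot$ optimal decay rate $\cdot$ Bessel polynomials $\cdot$ Laplace limit
\end{abstract}
\maketitle

\section{Introduction}
We ask how fast a controller with a given number of states can damp the system
\begin{align}
\label{system}
G_{\rm nl}:\qquad
\begin{split}
x_{tt}(\xi,t)&=x_{\xi\xi}(\xi,t)-2\lambda x_t(\xi,t),\qquad 0<\xi<1,\ t\geq0,\\
x_\xi(1,t)&=-x_t(1,t)+u(t),\\
\alpha x_{tt}(0,t)&=x_\xi(0,t)+qx_t(0,t)+\psi(x_t(0,t)),
\end{split}
\end{align}
which has control $u$ and outputs
\begin{equation}
\label{outputs}
y_1(t)=x_t(0,t),\qquad y_2(t)=x_t(1,t).
\end{equation}
This models torsional vibrations of a drill string, with the bit at $\xi=0$ and the top at $\xi=1$. Throughout, $\alpha>0$, $\lambda\geq0$ and $q\in\mathbb R$ are fixed, and $\psi$ is $C^1$ near $0$ with $\psi(0)=\psi'(0)=0$. We write $G$ for the system with $\psi=0$.

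Apkarian and Noll \cite[Thm.~2]{AN} prove that a finite-dimensional controller which stabilizes $G$ in the $H_\infty$-sense stabilizes it exponentially. Their theorem gives no rate, and controllers satisfying its hypothesis are found there numerically.

Backstepping and observer-based designs, as in \cite{roman,FP}, have infinite-dimensional controller states. Finite-dimensional controllers are usually obtained by approximation or modal truncation; see \cite{CZ} and, more recently, \cite{XCFS,BLV,LPT}. These methods show that some sufficiently large order will do. They do not identify the best rate for a given order.

Optimization of the spectral abscissa is solved for polynomials with one affine constraint in \cite{BGMO}, and is studied for a scalar equation with two delays in \cite{fueyo}. Closest to our constructions is the work of Boussaada, Mazanti and Niculescu \cite{BMN1,BMN2}. They show that a real root of maximal multiplicity of a single-delay equation is dominant, and they link such roots to Pad\'e approximation of the exponential. For $\lambda>0$, however, (\ref{system}) is not a delay system. Its characteristic function involves $\exp\sqrt{s^2+2\lambda s}$ and is not a quasipolynomial.

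We know of no earlier result which determines, for (\ref{system}), how the best rate grows with the order $N$. We prove the following for the linear loop, as $N\to\infty$.
\begin{itemize}
\item[(a)] With the top measurement $y_2$ alone, the best rate is $\ell N+o(N)$. The constant $\ell=0.6627\dots$ does not depend on $(q,\alpha,\lambda)$.
\item[(b)] With the bit measurement $y_1$ alone and $\lambda>0$, the best rate is $\frac12\log N+O(1)$.
\item[(c)] With both measurements, the best rate lies between $2\ell N-o(N)$ and $3\ell N+o(N)$. We do not determine the exact constant in this case.
\item[(d)] The same laws give the largest shift of the imaginary axis for which $H_\infty$-stability can be achieved. Any smaller positive rate is also achieved locally for $G_{\rm nl}$.
\end{itemize}

Several ideas are borrowed. Differentiating a stable quasipolynomial to obtain necessary conditions is classical, see e.g.\ \cite{KNMM}. Walsh's theorem is used in rational interpolation of the exponential in \cite{wielonsky}, and Gauss--Lucas theorems with a few exceptional zeros are discussed in \cite{RSt}. The new elements concern the square root. They are a non-linear factorization which turns a Pad\'e remainder into an exact characteristic function of the damped system, an upper bound which tolerates the branch cut, and the logarithmic law (b).

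Section \ref{loop} analyzes the closed loop and states the main theorem. Section \ref{bessel} collects tools. The controllers are constructed in section \ref{stabilize}, and the upper bounds are proved in section \ref{limits}.

\section{Analysis of the closed loop}
\label{loop}
Put $Z=\alpha s-q$ and $\sigma^2=s^2+2\lambda s$. As in \cite{AN}, Laplace transformation gives $G=[1/d\,;\,n/d]$ with the entire functions
\[
n=\cosh\sigma+sZ\,\frac{\sinh\sigma}{\sigma},\qquad
d=(1+Z)\cosh\sigma+(s+2\lambda+sZ)\frac{\sinh\sigma}{\sigma}.
\]
For $|s|>2\lambda$ we use the branch $\sigma=s+\lambda-\lambda^2/(2s)+O(s^{-2})$. Then $n=n_+e^s+n_-e^{-s}$ and $d=d_+e^s+d_-e^{-s}$, where
\[
n_\pm=\tfrac12(1\pm sZ/\sigma)e^{\pm(\sigma-s)},\qquad d_\pm=(1\pm\sigma/s)\,n_\pm .
\]
These coefficients are meromorphic at $\infty$. With $\delta=d_+n_--d_-n_+$ we have, as $s\to\infty$,
\begin{equation}
\label{asymp}
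n_\pm\sim\pm\tfrac12\alpha e^{\pm\lambda}s,\qquad d_+\sim\alpha e^{\lambda}s,\qquad d_-\to\tfrac12\alpha\lambda e^{-\lambda},\qquad \delta\sim-\tfrac12\alpha^2s^2 .
\end{equation}
Fix $r_0>2\lambda+1$ such that $d_+$ and $\delta$ have no zeros on $|s|\geq r_0$.

A controller of order $N$ is a real system
\[
K:\qquad \dot x_K=A_Kx_K+B_Ky,\qquad u=C_Kx_K+k_1y_1+k_2y_2,\qquad x_K\in\mathbb R^N,
\]
with $k_2\neq2$. Since $G(s)\to[0\,;\frac12]$ as $s\to+\infty$, this restriction only excludes ill-posed loops. The closed loop state is
\[
x_{cl}=(x_t,x_\xi,v,x_K)\in L^2(0,1)\times L^2(0,1)\times\mathbb R\times\mathbb R^N,\qquad v=x_t(0,\cdot).
\]
In the variables $x_t\pm x_\xi$ the boundary conditions can be solved for the incoming waves, because $k_2\ne2$. The method of characteristics therefore gives a $C_0$-semi-group for $\lambda=0$, and the damping is a bounded perturbation. We call the generator $A_{cl}$ and define the decay rate as
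\[
\mu(K)=-\lim_{t\to\infty}t^{-1}\log\|e^{A_{cl}t}\|.
\]

Write $K(s)=[b_1,\,b_2]/a$ with $a=\det(sI-A_K)$. The characteristic function of the loop is
\begin{equation}
\label{char}
\Delta=ad-b_1-b_2n=P_+e^s+P_0+P_-e^{-s},\qquad P_\pm=ad_\pm-b_2n_\pm,\quad P_0=-b_1 .
\end{equation}
Conversely, up to a common constant factor, any real polynomials with $\deg b_j\leq\deg a=N$ and $(b_2/a)(\infty)\neq2$ come from a controller of order $N$ in observer form.

We call the loop $H_\infty$-stable on a half plane if the four transfer functions
\[
(1-KG)^{-1},\quad G(1-KG)^{-1},\quad (1-KG)^{-1}K,\quad G(1-KG)^{-1}K
\]
are holomorphic and bounded there. The next proposition is of a known type, cf.\ \cite{NRL}, and its case $\mu=0$ contains \cite[Thm.~2]{AN} for $\alpha>0$. We include a short proof.

\begin{proposition}
\label{rate}
We have $\mu(K)=-\sup\{\re s:\Delta(s)=0\}$. If $K$ has no uncontrollable or unobservable mode in $\re s\geq-\mu$, then $\mu(K)>\mu$ if and only if the loop is $H_\infty$-stable on $\re s>-\mu$.
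\end{proposition}

\begin{proof}
1) By (\ref{asymp}) we have, uniformly on every right half plane,
\begin{equation}
\label{high}
s^{-N-1}e^{-s}\Delta(s)=\alpha(1-\tfrac12k_2)e^\lambda+\tfrac12\alpha k_2e^{-\lambda-2s}+O(1/|s|).
\end{equation}
Suppose $\Delta$ has no zeros in $\re s>-\mu-\epsilon$ for some $\epsilon>0$. Hurwitz's theorem, applied to vertical translates of (\ref{high}), gives
\begin{equation}
\label{below}
|\Delta(s)|\geq c(1+|s|)^{N+1}e^{\re s}\qquad(\re s\geq-\mu).
\end{equation}

2) In the equation $(s-A_{cl})x_{cl}=f$, integrate the two differential equations from $\xi=0$. This leaves a linear system for $(v,x_K)$ with determinant $\Delta(s)$. So the spectrum of $A_{cl}$ is the zero set of $\Delta$.

On a vertical strip the fundamental matrix of the differential equations is uniformly bounded. For large $|s|$ in the strip, the first two components of $x_{cl}$ are therefore $O(|sv|+\|f\|)$ uniformly in $\xi$. The condition at $\xi=1$ reads $v\Delta/a=O(\|f\|)$. Hence the resolvent is $O(1+|s|^{N+1}/|\Delta|)$. By (\ref{below}) and the Hille--Yosida estimate it is bounded on each half plane strictly to the right of the spectrum. The Gearhart--Pr\"uss theorem \cite[Thm.~V.1.11]{EN} gives the first claim.

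3) The entries of the four transfer functions have denominator $\Delta$, and their numerators are $O((1+|s|)^{N+1}e^{\re s})$. So (\ref{below}) implies $H_\infty$-stability.

Conversely, let $a/\Delta$, $b_j/\Delta$ and $ad/\Delta$ be bounded on $\re s>-\mu$. By the hypothesis on $K$, the polynomials $a,b_1,b_2$ have no common zero in $\re s\geq-\mu$, so $\Delta$ has no zero there. Boundedness of $ad/\Delta$ keeps (\ref{high}) away from $0$ for large $|s|$ in this half plane, and hence in a slightly larger one. Thus $\mu(K)>\mu$.
\end{proof}

Let $\mu_N$ be the supremum of $\mu(K)$ over all controllers of order at most $N$. Define $\mu_N^{\rm top}$ in the same way with the restriction $b_1=0$, and $\mu_N^{\rm bit}$ with the restriction $b_2=0$. The Laplace limit $\ell=0.66274\dots$ is the positive zero of
\[
\eta(w)=\sqrt{1+w^2}+\log\frac{w}{1+\sqrt{1+w^2}} .
\]

\begin{theorem}
\label{main}
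Let $\alpha>0$, $\lambda\geq0$ and $q\in\mathbb R$ be fixed. Then, as $N\to\infty$,
\begin{itemize}
\item[\rm(a)] $\ell N-\log N-1\leq\mu_N^{\rm top}\leq\ell N+o(N)$;
\item[\rm(b)] $\mu_N^{\rm bit}=\frac12\log N+O(1)$, provided $\lambda>0$;
\item[\rm(c)] $2\ell N-o(N)\leq\mu_N\leq3\ell N+o(N)$.
\end{itemize}
The lower bound in {\rm(a)} is achieved by strictly proper controllers.
\end{theorem}

The proof occupies sections \ref{stabilize} and \ref{limits}. We first record a consequence.

\begin{corollary}
As $\mu\to\infty$, the least order of a controller which makes the loop $H_\infty$-stable on $\re s>-\mu$ is
\begin{itemize}
\item $(1+o(1))\mu/\ell$ with $y_2$ alone;
\item between two positive constant multiples of $e^{2\mu}$ with $y_1$ alone, if $\lambda>0$;
\item between $(1-o(1))\mu/(3\ell)$ and $(1+o(1))\mu/(2\ell)$ with both outputs.
\end{itemize}
A minimal realization of such a controller stabilizes $G_{\rm nl}$ locally with rate $\mu$.
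\end{corollary}

\begin{proof}
The orders follow from Theorem \ref{main} and Proposition \ref{rate}, since removing hidden modes does not decrease $\mu(K)$. The non-linear term $(0,0,\psi(v)/\alpha,0)$ is Lipschitz near $0$ in the state space and is $o(\|x_{cl}\|)$. As $\mu(K)>\mu>0$, variation of constants and Gronwall's inequality give $\|x_{cl}(t)\|\leq Ce^{-\mu t}\|x_{cl}(0)\|$ for small initial states.
\end{proof}

\section{Stable entire functions and Bessel polynomials}
\label{bessel}
We write $D$ for differentiation and $\|P\|_r=\max_{|s|=r}|P(s)|$. Let $P$ be holomorphic on $|s|\geq r_0$ and meromorphic at $\infty$, and let $P^{[k]}$ be the polynomial part of the Laurent series of $s^kP$. Cauchy's formula on $|s|=r_0$ gives
\begin{equation}
\label{trunc}
|s^kP(s)-P^{[k]}(s)|\leq r_0^k\|P\|_{r_0}\qquad(|s|\geq2r_0).
\end{equation}

Let $\mathcal P$ be the class of entire functions without zeros in $\re z>0$ which, for large $|z|$, have the form $f_+e^z+f_0+f_-e^{-z}$. Here $f_+,f_0,f_-$ are to be meromorphic at $\infty$, with $f_+\not\equiv0$. By Proposition \ref{rate}, $\mu(K)\geq\mu$ means that $\Delta(\cdot-\mu)\in\mathcal P$.

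\begin{lemma}
\label{HB}
If $f\in\mathcal P$, then $|f(-\bar z)|\leq|f(z)|$ and $\re(f'/f)(z)>0$ for $\re z>0$. In particular, $(D+c)f\in\mathcal P$ for every $c\geq0$.
\end{lemma}

\begin{proof}
The first inequality holds for every entire function of exponential type without zeros in $\re z>0$ whose indicator along the positive real axis is at least that along the negative real axis \cite[Thm.~7.8.1]{boas}. Applied to the translates $f(\cdot+c)$, $c>0$, it gives $\re(f'/f)\geq0$. This inequality is strict by the minimum principle, since $f'/f\to1$ along the positive axis.
\end{proof}

For $m\geq1$ put $\nu=m+\frac12$ and
\[
\theta_m(z)=\sum_{j=0}^m\frac{(m+j)!}{(m-j)!\,j!\,2^j}\,z^{m-j},\qquad E_-=\theta_m(z)e^{-z},\qquad E_+=-\theta_m(-z)e^z .
\]
The sum $E=E_++E_-$ is the remainder in diagonal Pad\'e approximation of $e^{-2z}$. In terms of modified Bessel functions \cite[Ch.~10]{DLMF},
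\[
E_-=\sqrt{2/\pi}\,z^\nu K_\nu(z),\qquad E=(-1)^{m+1}\sqrt{2\pi}\,z^\nu I_\nu(z).
\]
We use three classical facts.
\begin{itemize}
\item[(B1)] All zeros of $E$ lie on the imaginary axis, so $E\in\mathcal P$. For real $y$ we have $|E(iy)|\leq2|y|^{2m+1}/(2m+1)!!$. See \cite[\S10.21, \S10.14]{DLMF}.
\item[(B2)] The zeros of $\theta_m$ satisfy $\re z<0$ and $m/4<|z|<m+1$. See \cite{grosswald,SV}.
\item[(B3)] Put $z=\nu w$ and $\tau(w)=w/(1+\sqrt{1+w^2})$. The uniform expansions \cite[\S10.41]{DLMF} give, as $m\to\infty$ and locally uniformly in $\re w>0$,
\[
E_-/E=(-1)^{m+1}e^{-2\nu\eta(w)}(1+o(1)),\qquad -E_-'/E_-\to\tau(w),\qquad E'/E\to1/\tau(w).
\]
\end{itemize}
Note that $\eta'=\sqrt{1+w^{-2}}$, and that $1/\tau=1/w+\eta'$ has positive real part for $\re w>0$. For real $w>0$ we have $\tau=\tanh(\frac12\operatorname{arsinh}w)$, so $0<\tau<1$, $\tau'>0$ and $\tau''<0$.

\begin{lemma}
\label{pade}
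The zeros of $\theta_m(-z)$ satisfy $\re z\leq(\ell+o(1))m$. The function $J_m(z)=e^{-2z}-\theta_m(-z)/\theta_m(z)$ is bounded by $2$ on $\re z\geq0$, and $|J_m(iy)|\leq4^{-m}$ for real $y$ with $|y|\leq m/8$.
\end{lemma}

\begin{proof}
At a zero $z=\nu w$ of $\theta_m(-z)$ we have $|w|\leq2$ and $E_-/E=1$. Since $\im\eta'<0$ in the first quadrant, $\re\eta(w)\geq\eta(\re w)$. So (B3) excludes $\re w\geq\ell+\epsilon$ for large $m$.

The bound $2$ follows from (B2). For $|y|\leq m/8$, (B2) also gives $|\theta_m(iy)|\geq2^{-m}\theta_m(0)=2^{-m}(2m-1)!!$. By (B1) and $(2m-1)!!\geq(m/e)^m$ we get $|J_m(iy)|=|E(iy)/\theta_m(iy)|\leq2^m(e/8)^{2m}\leq4^{-m}$.
\end{proof}

\section{Stabilization}
\label{stabilize}
This section proves the three lower bounds in Theorem \ref{main}.

\subsection{Measurement at the top}
We start from a stable quasipolynomial. A bounded change of its argument and a zero-free factor will turn it into a function of the form $ad-b_2n$.

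\begin{proposition}
\label{top}
For all large $N$ there is a strictly proper controller of order $N$ with $b_1=0$ and $\mu(K)\geq\ell N-\log N-1$.
\end{proposition}

\begin{proof}
1) Take $m=N$ and $\mu=\ell\nu-\log\nu$. Put $\wt E=(D+1)E\in\mathcal P$ and $\wt E_-=(D+1)E_-=\theta_m'e^{-z}$. By (B3), $\wt\tau(w):=-(\wt E_-'/\wt E_-)(\nu w)$ tends to $\tau(w)$, and $(\wt E'/\wt E)(\nu w)$ tends to $1/\tau(w)$, uniformly on a complex neighborhood of $\ell$.

Let $\beta_0+\beta_1w$ be the tangent to $\wt\tau$ at $w=\mu/\nu$. Since $\tau$ is increasing and strictly concave with $\tau(0)=0$, we have $\beta_0,\beta_1>0$ for large $N$. By Lemma \ref{HB},
\[
F=(D+\beta_0+\beta_1z/\nu)\wt E=p_+e^z+p_-e^{-z}
\]
has no zeros in $\re z>0$. Here $\deg p_+=N+1$ and $\deg p_-=N$. Changing the sign if necessary, we assume $F>0$ on the positive axis. Now consider
\[
T:=\frac{p_-e^{-z}}{F}=\frac{E_-}{E}\cdot\frac{1+E_-'/E_-}{1+E'/E}\cdot\frac{\beta_0+\beta_1w-\wt\tau(w)}{\beta_0+\beta_1w+\wt E'/\wt E}.
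\]
The last numerator has a double zero at $z=\mu$, and $\tau''(\ell)\neq0$. With $c=2\eta'(\ell)>2$, (B3) gives
\begin{equation}
\label{local}
T(\mu+s)=C_N\,s^2e^{-cs}(1+o(1)),\qquad |C_N|\asymp\nu^{c-2}\to\infty,
\end{equation}
locally uniformly in $s$, with $C_N$ real.

2) Let $\rho>2r_0$. Let $\phi$ be holomorphic on $|s|>\rho$ and continuous up to the circle, with $\phi(\infty)=0$ and $|\phi|\leq\frac12$. Both will be chosen below. Put $z(s)=\mu+s+\phi(s)$, and define $\hat a,\hat b$ on $|s|\geq\rho$ by
\[
\hat a\,d_\pm-\hat b\,n_\pm=p_\pm(z(s))\,e^{\pm(\mu+\phi(s))}.
\]
Then $\hat ad-\hat bn=F(z(s))$. By Cramer's rule and (\ref{asymp}), $\hat a$ has a pole of exact order $N$ at $\infty$, and $\hat b=O(s^{N-1})$. Cramer's rule also gives
\[
\hat a/F=(n_-e^{-s}-nT)/\delta,\qquad \hat b/F=(d_-e^{-s}-dT)/\delta,
\]
where $F$ and $T$ are evaluated at $z(s)$.

The entire functions $X=-s\sinh\sigma/\sigma$ and $Y=X-\cosh\sigma$ satisfy $Xd-Yn=1$. With $Q=(X\hat b-Y\hat a)/F$ we therefore obtain the Youla form
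\begin{equation}
\label{youla}
\hat a/F=X+nQ,\qquad \hat b/F=Y+dQ .
\end{equation}
Explicitly, $Q(s)=\mathcal Q(s,\phi(s))$, where
\[
\mathcal Q(s,\zeta)=\frac{(Xd_--Yn_-)e^{-s}-T(\mu+s+\zeta)}{\delta(s)} .
\]

3) We choose $\phi$ so that $Q$ extends holomorphically from the circle $|s|=\rho$ to the disk. On the set $\rho/2<|s|<2\rho$, $|\zeta|<1$, formula (\ref{local}) gives
\[
\mathcal Q(s,\zeta)=\frac{2C_N}{\alpha^2}\,e^{-c(s+\zeta)}\Big(\frac{-\alpha^2(s+\zeta)^2}{2\delta(s)}+o(1)\Big).
\]
By (\ref{asymp}) the fraction in brackets is $1+O(1/\rho)$. Fix $\rho$ large, and then take $N$ large. On this set we can then write
\[
\mathcal Q(s,\zeta)=\frac{2C_N}{\alpha^2}\exp\big(-c\,(s+\zeta-H(s,\zeta))\big),\qquad |H|\leq\tfrac1{24}.
\]
The function $H=\sum_{j\in\mathbb Z,\,l\geq0}H_{jl}(s/\rho)^j\zeta^l$ has real coefficients with $|H_{jl}|\leq2^{-|j|}/24$.

Let $W$ be the Wiener algebra of series $\sum c_j(s/\rho)^j$ with real coefficients and norm $\sum|c_j|$. Let $\mathsf P$ be the projection onto the negative powers. On the closed ball of radius $\frac12$ in $\mathsf PW$, the map $\phi\mapsto\mathsf PH(\cdot,\phi)$ is bounded by $\frac14$ and has Lipschitz constant at most $\frac12$. Let $\phi$ be its fixed point. Then $\phi-H(\cdot,\phi)$ contains no negative powers, so $Q$ has the required extension.

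4) For large $N$, the function $\log F(\mu+s+\zeta)$ is holomorphic and bounded on $|s|<2\rho$, $|\zeta|<1$. Hence $\log F(z(\cdot))\in W$. Split it as $h_++h_-$, where $h_-$ contains the negative powers, and define
\[
(a,b_2)=\begin{cases}(\hat a,\hat b)\,e^{-h_-},&|s|\geq\rho,\\ (X+nQ,\;Y+dQ)\,e^{h_+},&|s|\leq\rho.\end{cases}
\]
By (\ref{youla}) the two definitions agree on the circle, so $a$ and $b_2$ are entire. By 2) they are real polynomials with $\deg a=N$ and $\deg b_2<N$.

The function $\Delta=ad-b_2n$ equals $e^{h_+}$ inside the circle and $F(z(s))e^{-h_-}$ outside. All its zeros therefore satisfy $\re s\leq-\mu+\frac12$. Since $\mu-\frac12\geq\ell N-\log N-1$, Proposition \ref{rate} completes the proof.
\end{proof}

\subsection{Both measurements}
The other two constructions need a stable quasipolynomial whose leading coefficient has many prescribed zeros.

\begin{lemma}
\label{model}
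Fix $0<\gamma<2\ell$. Let $\Pi=\Pi_m$ be real polynomials of degree $k$ with all zeros in $|s|\leq2r_0$, where $k\to\infty$ and $k=o(m)$. For large $m$ there are real polynomials $a_0,b_0$ with $\deg a_0=m$ and $\deg b_0<m+k$ such that
\[
F=a_0\Pi e^s-b_0
\]
has no zeros in $\re s\geq-\gamma\nu$. On this half plane $S=a_0\Pi e^s/F$ satisfies $|S|\leq C^m$, and $|S|\leq2$ where $|s|\geq Cm$. The constant $C$ is independent of $m$.
\end{lemma}

\begin{proof}
1) Choose $\epsilon>0$ with $w_0:=\gamma/2+\epsilon<\ell$, and put $z=\nu w=s/2+\nu w_0$. The half plane becomes $\re w\geq\epsilon$. The variable $\omega=(w-w_0)/(w+w_0-2\epsilon)$ maps it to the closed unit disk, with $\infty$ going to $1$.

Let $\tau_\pm=-E_\pm'/E_\pm$, so that $\tau_-=1-\theta_m'/\theta_m$. By (B2), $(\tau_--1)/(1-\omega)$ is holomorphic and uniformly bounded on a fixed disk $|\omega|\leq1+\epsilon'$. Also $|\tau_--1|\leq\frac12$ for $|w|\geq4$. With (B3) this gives $\re\tau_-\geq c>0$ on $\re w\geq\epsilon$ for large $m$. Finally, $\eta(w_0)<0$ and $E_+=-E_-(1-E/E_-)$. So $\tau_+-\tau_-=O(e^{-c'm})$ on a fixed neighborhood of $\omega=0$, with $c'>0$.

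2) Let $g_1(\omega)$ be the polynomial of degree less than $k$ which interpolates $(\tau_+-1)/(1-\omega)$ at the zeros of $\Pi$, with multiplicities. These nodes satisfy $\omega=O(1/m)$. We apply Hermite's integral formula separately to $(\tau_--1)/(1-\omega)$ and to $(\tau_+-\tau_-)/(1-\omega)$. For $g=1+(1-\omega)g_1$ this yields
\[
\max_{|\omega|\leq1}|g-\tau_-|=O\big((1+\epsilon'/2)^{-k}\big)+O(C^ke^{-c'm})\to0 .
\]

3) Put $(w+w_0-2\epsilon)^k(E'+gE)=p_+e^z+p_-e^{-z}$. This function has no zeros in $\re w\geq\epsilon$, because $\re(E'/E+g)\geq c/2$ there. As $g=1$ at $z=\infty$, the real polynomials $p_\pm$ satisfy $\deg p_+=m+k>\deg p_-$. The interpolation conditions make $p_+$ divisible by $\Pi$. Multiplication by $e^z$ now gives $F$, and
\[
1-S=\frac{E_-}{E}\cdot\frac{g-\tau_-}{g+E'/E}.
\]
The second factor tends to $0$ uniformly. For $\re w\geq\epsilon$ and $|w|\geq A$, with $A$ large and fixed, (B2) gives $|E_-/E_+|\leq e^{-2\epsilon\nu}\big(\frac{A+2}{A-2}\big)^m\leq\frac12$, hence $|E_-/E|\leq1$. On the remaining compact set, $|E_-/E|\leq C^m$ by (B3).
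\end{proof}

In the next two proofs we put $\mu=\gamma\nu$ and $\kappa=\lceil m/\sqrt{\log m}\,\rceil$, and we abbreviate $\wt d_\pm=d_\pm^{[\kappa]}$, $\wt n_\pm=n_\pm^{[\kappa]}$. Then $\kappa=o(m)$, and for every constant $C$
\begin{equation}
\label{small}
C^me^{2\mu}(r_0/\mu)^\kappa\to0 .
\end{equation}

\begin{proposition}
We have $\mu_N\geq2\ell N-o(N)$.
\end{proposition}

\begin{proof}
Let $\Pi=\wt d_+\wt n_--\wt d_-\wt n_+$. By (\ref{trunc}), $\Pi=s^{2\kappa}\delta\,(1+o(1))$ uniformly on $|s|\geq2r_0$. So Lemma \ref{model} applies with $k=2\kappa+2$. Take
\[
a=s^\kappa\wt n_-a_0,\qquad b_1=b_0,\qquad b_2=s^\kappa\wt d_-a_0 .
\]
This is a controller of order $m+2\kappa+1$ with $k_2=0$. By (\ref{trunc}) we have $\Delta=F+a_0\mathcal E$, where $\mathcal E$ is entire and $|\mathcal E|\leq Cr_0^\kappa|s|^{\kappa+1}e^{|\re s|}$ for $|s|\geq2r_0$.

The quotient $a_0\mathcal E/F=S\mathcal Ee^{-s}/\Pi$ is holomorphic on $\re s\geq-\mu$. By (\ref{small}) it tends to $0$ uniformly on the part where $|s|\geq\mu$. By the maximum principle it does so on $|s|\leq\mu$ as well. Hence $\mu(K)\geq\gamma\nu$ for large $m$. The claim follows, since $\gamma<2\ell$ is arbitrary and $\mu_N$ is non-decreasing.
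\end{proof}

\subsection{Measurement at the bit}
Without $y_2$, we cancel the term $d_-e^{-s}$ by a rational approximation of the delay.

\begin{proposition}
We have $\mu_N^{\rm bit}\geq\frac12\log N-O(1)$.
\end{proposition}

\begin{proof}
Apply Lemma \ref{model} with $\gamma=1$ and $\Pi=\wt d_+$. This polynomial has degree $\kappa+1$ and equals $s^\kappa d_+(1+o(1))$ on $|s|\geq2r_0$. With $z=(s+\mu)/2$ and an integer $M$, put
\[
a=s^\kappa a_0\theta_M(z),\qquad b_1=b_0\theta_M(z)+e^\mu a_0\wt d_-\theta_M(-z),\qquad b_2=0 .
\]
This controller has order $M+m+\kappa$. Writing $s^\kappa d=\wt d_+e^s+\wt d_-e^{-s}+\mathcal E$, we find
\[
\frac{\Delta}{\theta_M(z)F}-1=\frac{a_0\mathcal E}{F}+S\,\frac{\wt d_-}{\wt d_+}\,e^{\mu-s}J_M(z).
\]
The first term tends to $0$ uniformly on $\re s\geq-\mu$, as in the previous proof. The second term is holomorphic and bounded on this half plane, so it suffices to estimate it on the line $\re s=-\mu$. There $|\wt d_-/\wt d_+|\leq C_1/|s|$ by (\ref{asymp}) and (\ref{trunc}), with a constant $C_1\geq1$.

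Choose $M=\lceil32C_1e^{2\mu}\rceil$ and use Lemma \ref{pade}. For $|z|\leq M/8$ the second term is at most $C_1C^me^{2\mu}4^{-M}$, which tends to $0$. For $|z|\geq M/8$ we have $|s|\geq M/4$ and $|S|\leq2$, so it is at most $16C_1e^{2\mu}/M\leq\frac12$.

Thus for every large $m$ the rate $\mu=m+\frac12$ is achieved with order $O(e^{2\mu})$. The claim follows by monotonicity in $N$.
\end{proof}

\section{Limits on the decay rate}
\label{limits}
The upper bounds are proved by contradiction, along sequences $N\to\infty$. We pass to subsequences without further notice.

We use the following compactness theorem \cite[Thm.~4.1.9]{hormander}. Let $u_N$ be subharmonic on a domain and locally uniformly bounded above. Then a subsequence either tends to $-\infty$ locally uniformly, or converges in $L^1_{\rm loc}$ to a subharmonic function $u$. In the second case
\begin{equation}
\label{hartogs}
\limsup\,\max_{\mathcal C}\,(u_N-h)\leq\max_{\mathcal C}\,(u-h)
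\end{equation}
for every compact set $\mathcal C$ and continuous $h$. For holomorphic functions $f=f_N$ we write
\[
[f](w)=\lim N^{-1}\log|f_N(Nw)|
\]
in this sense, allowing $[f]\equiv-\infty$. The following standard consequences hold also with another scale in place of $N$.
\begin{itemize}
\item[(S1)] We have $[f+g]\leq\max([f],[g])$, with equality almost everywhere on the set where $[f]\neq[g]$.
\item[(S2)] A limit $[f]\not\equiv-\infty$ is harmonic on an open set if and only if $f_N(Nw)$ has $o(N)$ zeros on each compact subset. If there are no zeros in the open set, the convergence is locally uniform there.
\item[(S3)] If $|f_N(Nw)|\leq e^{o(N)}$ locally uniformly on a domain, and $|f_N(Nw)|\geq e^{-o(N)}$ at some point of a fixed compact subset, then $[f]=0$ on that domain.
\end{itemize}

\begin{lemma}
\label{size}
Let $K_N$ be controllers of order at most $N$ with $\mu(K_N)\geq0$. Multiply $\Delta$ by a constant so that the largest of $\|P_+\|_N,\|P_0\|_N,\|P_-\|_N$ is $1$. Then $\|P_j\|_{r_0}=O(1)$ for $j\in\{+,0,-\}$, and $\|P_+\|_N\geq e^{-O(N)}$. Moreover, $(\Delta'/\Delta)(L)\to1$ whenever $L/N\to\infty$.
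\end{lemma}

\begin{proof}
1) Solving (\ref{char}) for $a,b_1,b_2$ shows that these polynomials are $O(1)$ on $|s|=N$, hence on $|s|=r_0$. This gives the first claim.

2) Let $L/N\to\infty$ and $P_j\not\equiv0$. We claim that
\begin{equation}
\label{flat}
L^{-1}\log\big(|P_j(Lw)|/\|P_j\|_N\big)\to0\quad\text{locally in measure}.
\end{equation}
For a polynomial $p$ of degree $O(N)$ this follows from (S3), since $\|p\|_N\leq\|p\|_r\leq(r/N)^{\deg p}\|p\|_N$ for $r\geq N$, and $N\log(L/N)=o(L)$. This covers $P_0$.

For $P_\pm$ use the variable $\varpi=(s+\lambda+\sigma)/2=s+O(1)$. We have $s+\lambda=\varpi+\lambda^2/(4\varpi)$ and $\sigma=\varpi-\lambda^2/(4\varpi)$. Hence $\varpi^{N+3}s\sigma e^{\mp(\sigma-s)}P_\pm$ is a polynomial in $\varpi$ of degree at most $2N+6$. Between $|s|=N$ and $|s|\asymp L$, the modulus of the factor in front of $P_\pm$ changes by a factor $e^{o(L)}$. So the polynomial case gives (\ref{flat}).

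3) Suppose that $L=-\log\|P_+\|_N$ satisfies $L/N\to\infty$. By (\ref{flat}),
\[
L^{-1}\log|\Delta(Lw)|\to\max(\re w-1,\ c_0,\ c_--\re w),
\]
where $c_0,c_-\in[-\infty,0]$ and $\max(c_0,c_-)=0$. This limit is not harmonic in $\re w>0$, contrary to (S2). Hence $\|P_+\|_N\geq e^{-O(N)}$.

For any $L$ with $L/N\to\infty$, (\ref{flat}) now gives $L^{-1}\log|\Delta(Lw)|\to\re w$ on $\re w>0$. The convergence is locally uniform by (S2), and we may differentiate at $w=1$.
\end{proof}

\subsection{The logarithmic bound}

\begin{proposition}
If $\lambda>0$, then $\mu_N^{\rm bit}\leq\frac12\log N+O(1)$.
\end{proposition}

\begin{proof}
1) Otherwise there are controllers $K_N$ of order at most $N$ with $b_2=0$, and numbers $L$, such that $L/N\to\infty$ and $\mu(K_N)-\frac12\log L\to\infty$. Put $s_y=-\frac12\log L+iy$ for $L\leq y\leq2L$. By (\ref{asymp}) and $\lambda>0$, both $|d_+e^s|$ and $|d_-e^{-s}|$ are comparable to $\sqrt L$ at $s_y$.

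Let $\epsilon=\sqrt{N/L}$, and let $s_j$ be the zeros of $a$ and $b_1$. Call $y$ good if
\[
|(a'/a)(s_y)|\leq\epsilon,\qquad|(b_1'/b_1)(s_y)|\leq\epsilon,\qquad\sum_j\min(1,|s_y-s_j|^{-2})\leq\epsilon .
\]
We omit $b_1$ here if it vanishes identically. For a polynomial $p$ of degree at most $N$, the subset of a line on which $|p'/p|>\epsilon$ has length at most $CN/\epsilon$, with an absolute constant $C$ \cite[\S5.6]{BE}. The sum has integral $O(N)$ in $y$. So the good $y$ have total length $L-o(L)$.

2) Take any sequence of good $y$. Then $a(s_y+\zeta)/a(s_y)\to1$ locally uniformly in $\zeta$, and the same holds for $b_1$ and $d_\pm$. Divide $\Delta(s_y+\zeta)$ by the largest of the three terms of (\ref{char}) at $s_y$. A subsequence converges to a function $c_+e^\zeta+c_0+c_-e^{-\zeta}\not\equiv0$ with $|c_+|\asymp|c_-|$. By Hurwitz's theorem this limit has no zeros, which forces $c_+=c_-=0$. Consequently $g=\Delta'/\Delta$ satisfies $g(s_y)\to0$, uniformly over the good $y$.

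3) By Lemma \ref{HB}, $|g/(1+g)|\leq1$ on $\re s\geq-\frac12\log L$. Seen from the point $L$, the good part of the boundary line has harmonic measure bounded away from $0$. The two-constants theorem gives $g(L)\to0$, contradicting Lemma \ref{size}.
\end{proof}

\subsection{The linear bounds}
We use the Grace--Walsh--Szeg\H{o} theorem in the following form \cite[Thm.~3.4.1b]{RS}. Let $\Psi(t_1,\dots,t_l)$ be a symmetric polynomial which is affine in each variable. Suppose $\Psi(z,\dots,z)$ has degree $l$ and has all its zeros in a closed disk. Then $\Psi(t)\neq0$ whenever all $t_j$ lie outside that disk.

We also need an elementary estimate. If a polynomial $\Psi$ is affine in each variable and has no zeros on the polydisk $|t_j-t_j^0|<\rho$, then
\begin{equation}
\label{affine}
|\Psi(t)|\leq|\Psi(t^0)|\prod_j\big(1+|t_j-t_j^0|/\rho\big).
\end{equation}
To see this, let $t^0=0$ and $\rho=1$. Set the variables of one monomial equal to each other, and the others to zero. The resulting polynomial has no zeros in the unit disk. So the coefficient of that monomial is at most $|\Psi(0)|$ in modulus, and (\ref{affine}) follows.

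The truncation (\ref{trunc}) turns $\Delta$ into a quasipolynomial up to a negligible error, at the price of $o(N)$ unstable zeros. The next result shows that these zeros do not affect the limit.

\begin{proposition}
\label{robust}
Let $\gamma>0$, $k=o(N)$ and $M=N+o(N)$. Suppose $f=f_N\in\mathcal P$ and
\begin{equation}
\label{quasi}
(z/N-\gamma)^kf(z)=p_+e^z+p_0+p_-e^{-z}+\mathcal E ,
\end{equation}
where $[\mathcal E]\equiv-\infty$ on $\mathbb C$, and the $p_j$ are polynomials of degree less than $M$ with $\|p_j\|_N\leq e^{O(N)}$ and $\|p_+\|_N\geq e^{-O(N)}$. Put $\beta=3\ell$, or $\beta=\ell$ if $p_0=0$. Then on $\re w>\beta$
\[
[f]=[p_+]+\re w\qquad\text{and}\qquad[p_0+p_-e^{-z}]<[f].
\]
\end{proposition}

\begin{proof}
1) Put $\Lambda=(D+1)^MD^M$ and $\wt\Lambda=(D+2)^M(D+1)^M$. In the case $\beta=\ell$, omit the second factor in both. Then $\Lambda$ maps the right hand side of (\ref{quasi}) to $Re^z+\Lambda\mathcal E$, where $R=\wt\Lambda p_+$. Cauchy's estimates on circles of radius $N$ give $[\Lambda\mathcal E]\equiv-\infty$.

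On polynomials of degree less than $M$ we have $\|Dp\|_N\leq2\|p\|_N$ by Bernstein's inequality, and
\begin{equation}
\label{inverse}
(D+c)^{-M}=\sum_{j<M}\binom{M+j-1}{j}c^{-M-j}(-D)^j .
\end{equation}
So $\wt\Lambda$ and its inverse have norm at most $e^{O(N)}$, and $[R]\not\equiv-\infty$.

2) We show that $R$ has few unstable zeros. Let $\Phi(z,t)=\Lambda\big(N^{-k}(z-t)^kf(z)\big)$, a polynomial of degree at most $k$ in $t$. By Lemma \ref{HB}, applied to translates, $\Phi(z,t)\neq0$ when $\re z>\max(0,\re t)$. For $\re z>0$ its zeros in $t$ thus lie in $\re t\geq\re z$. Factoring gives
\[
|\Phi(z,t)|\leq|\Phi(z,t')|\Big(1+\frac{|t-t'|}{\re(z-t')}\Big)^k\qquad(\re t'<\re z).
\]
Hence $\Phi(Nw,\gamma N)/\Phi(Nw,0)$ is at most $e^{O(k)}$ in modulus on compact subsets of $\re w>0$, and at least $e^{-O(k)}$ at $w=\gamma+1$.

By (S3) and (S2), the function $[\Phi(\cdot,\gamma N)]=[R]+\re w$ is harmonic on $\re w>0$. So $R(Nw)$ has $o(N)$ zeros on each compact subset of $\re w>0$. On a compact subset of $\re w>\gamma$ it has none for large $N$. Indeed, $\Phi(Nw,\gamma N)$ has no zeros in that half plane, so by (S2) its modulus is at least $e^{-O(N)}$ on the compact set, and it dominates $\Lambda\mathcal E$.

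3) Write $R=c\prod_{j=1}^l(z-r_j)$. The derivatives of this product are multiples of the elementary symmetric functions of the $z-r_j$. Therefore
\[
p_+(z)=c\,\Psi(z-r_1,\dots,z-r_l),
\]
where $\Psi$ is the symmetric polynomial, affine in each variable, with $\Psi(z,\dots,z)=\wt\Lambda^{-1}z^l$.

By (\ref{inverse}), $(D+2)^{-M}z^{M-1}$ is a multiple of $\theta_{M-1}(-z)$, and $(D+1)^{-M}z^{M-1}$ is a multiple of $\theta_{M-1}(-z/2)$. Let $\epsilon>0$. By (B2) and Lemma \ref{pade} there is a fixed closed disk $\mathcal D_0\subset\{\re w\leq\ell+\epsilon/3\}$ such that, for large $N$, these two polynomials have their zeros in $N\mathcal D_0$ and $2N\mathcal D_0$, respectively. By Gauss--Lucas the same holds with $z^l$ in place of $z^{M-1}$.

The Grace--Walsh--Szeg\H{o} theorem, applied to the symmetric polynomial which belongs to $(D+2)^{-M}$, now places the zeros of $(D+2)^{-M}(D+1)^{-M}z^l$ in $3N\mathcal D_0$. In both cases $\wt\Lambda^{-1}z^l$ has its zeros in $N\mathcal D$, for a fixed closed disk $\mathcal D\subset\{\re w\leq\beta+\epsilon\}$. Thus $\Psi(t)\neq0$ if all $t_j\notin N\mathcal D$.

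4) Let $\Omega$ be a bounded domain with closure in $\re w>\beta+2\epsilon$ which contains the point $w_1=\beta+\gamma+2\epsilon+2$. Call $r_j$ exceptional if $w-r_j/N$ is within distance $\epsilon$ of $\mathcal D$ for some $w\in\overline\Omega$. The exceptional $r_j/N$ lie in a fixed compact subset of the open right half plane. By 2) there are $o(N)$ of them, and they satisfy $\re r_j/N\leq\gamma+1$ for large $N$.

Replace the exceptional $r_j$ by $0$ in the formula for $p_+$, and call the result $\hat p$. It has no zeros in $N\Omega$. Inequality (\ref{affine}) with $\rho=\epsilon N$ gives $|p_+|\leq e^{o(N)}|\hat p|$ there. At $z=Nw_1$, all the points $z-r_j$ are at distance at least $\epsilon N$ from $N\mathcal D$. So (\ref{affine}) also gives $|\hat p|\leq e^{o(N)}|p_+|$ at this point. By (S3) and (S2), $[p_+]$ is harmonic on $\Omega$. As $\Omega$ and $\epsilon$ are arbitrary, $[p_+]$ is harmonic on $\re w>\beta$.

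5) Each $[p_j]$ is at most $C+\log^+|w|$, and the circular means of $[p_+]$ are non-decreasing in the radius. So for large $r$ we have $[p_+]\geq-C'\log r$ on a subset of positive area of $\{r<|w|<2r,\ |\arg w|<\pi/4\}$, with $C'$ independent of $r$. On this subset $[p_+]+\re w>[p_0+p_-e^{-z}]$. By (S1), $[f]=[p_+]+\re w$ almost everywhere on it. Both sides are harmonic on $\re w>\beta$, so they agree on the whole half plane.

By (S1) again, the subharmonic function $[p_0+p_-e^{-z}]-[f]$ is non-positive on $\re w>\beta$. It is not identically zero, so it is negative by the maximum principle.
\end{proof}

The following completes the proof of Theorem \ref{main}.

\begin{proposition}
We have $\mu_N^{\rm top}\leq\ell N+o(N)$ and $\mu_N\leq3\ell N+o(N)$.
\end{proposition}

\begin{proof}
1) Let $\beta=\ell$ in the first case and $\beta=3\ell=1.988\dots$ in the second. Suppose that, for infinitely many $N$, a controller of order at most $N$ in the relevant class has $\mu(K_N)\geq\gamma N$, where $\beta<\gamma<2$. Normalize $\Delta$ as in Lemma \ref{size}. Put $z=s+\gamma N$, $f(z)=\Delta(s)$, $k=\lceil N/\sqrt{\log N}\,\rceil$ and
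\[
p_\pm(z)=N^{-k}e^{\mp\gamma N}P_\pm^{[k]}(s),\qquad p_0(z)=(s/N)^kP_0(s).
\]
By (\ref{trunc}) and Lemma \ref{size}, (\ref{quasi}) holds with an entire $\mathcal E$ satisfying $|\mathcal E|\leq C(r_0/N)^ke^{|\re s|}$ for $|s|\geq2r_0$. Since $k\log N/N\to\infty$, we have $[\mathcal E]\equiv-\infty$. The bounds on $\|p_j\|_N$ also follow from Lemma \ref{size}, because translation by $\gamma N$ changes these norms by a factor $e^{O(N)}$. So Proposition \ref{robust} applies. Write $h=[f]$ and $U=[p_+]$.

2) We claim that
\begin{equation}
\label{claim}
[p_-e^{-z}](\gamma)<h(\gamma).
\end{equation}
If $b_1=0$, then $p_0=0$, and this is part of Proposition \ref{robust}. In the case $\beta=3\ell$, consider
\[
\wt f(z)=(z/N+\gamma)^k\big(f(z)\pm\tfrac12f(-z)\big).
\]
As $f$ is real, Lemma \ref{HB} gives $\wt f\in\mathcal P$ and $[\wt f]=h$ on $\re w>0$. The function $\wt f$ satisfies (\ref{quasi}) with
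\[
\wt p_+(z)=(z/N+\gamma)^kp_+(z)\pm\tfrac12(\gamma-z/N)^kp_-(-z).
\]
For one of the two signs $\|\wt p_+\|_N\geq e^{-O(N)}$. Proposition \ref{robust} then gives $[\wt p_+]=U$ on $\re w>3\ell$. Hence $[p_-](-w)\leq U(w)$ there.

The Riesz measure of $U$ has mass at most $1$ and is carried by $\re w\leq3\ell$. Therefore $|\nabla U|\leq1/(\re w-3\ell)$, and $\nabla U\to0$ as $w\to\infty$ in $\re w\geq\gamma$. Also $U(\bar w)=U(w)$. So the subharmonic function $[p_-](w)-U(w+2\gamma)$ is non-positive on the line $\re w=-\gamma$, and is at most $o(|w|)$ to the right of it. By Phragm\'en--Lindel\"of, $[p_-](\gamma)\leq U(3\gamma)=h(3\gamma)-3\gamma$. For (\ref{claim}) it remains to show $h(3\gamma)-h(\gamma)<4\gamma$.

The derivative $g$ of $h$ in the real direction is harmonic on $\re w>0$, and non-negative by Lemma \ref{HB}. For real $w\geq3$ we have $g(w)\leq1+1/(w-2)$. For $0<w\leq3$, Harnack's inequality gives $g(w)\leq3g(3)/w\leq6/w$. Since $1.98<\gamma<2$,
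\[
h(3\gamma)-h(\gamma)\leq6\log(3/1.98)+3+\log4<7<4\gamma .
\]

3) Apply (\ref{hartogs}) on a small circle $|w-\gamma|=\epsilon$, where $N^{-1}\log|f(Nw)|\to h$ uniformly. By Proposition \ref{robust}, (\ref{claim}) and (\ref{trunc}), there is $c>0$ such that
\begin{equation}
\label{circle}
P_+e^s/\Delta=1+O(e^{-cN}),\qquad P_-e^{-s}/\Delta=O(e^{-cN})\qquad\text{on }|s|=\epsilon N .
\end{equation}
The function $\Delta$ has no zeros inside this circle.

If $\lambda=0$, then $P_+=(a-b_2/2)(1+Z)$ is a polynomial which vanishes at $s=(q-1)/\alpha$. This contradicts (\ref{circle}) by the maximum principle.

If $\lambda>0$, write $P_\pm e^{\pm s}=\frac12(A\pm B/\sigma)e^{\pm\sigma}$ with polynomials $A,B$. Then $\sigma(P_+e^s-P_-e^{-s})=A\sigma\sinh\sigma+B\cosh\sigma$ is entire. Cauchy's theorem and (\ref{circle}) give
\[
0=\oint_{|s|=\epsilon N}\frac{\sigma\,(P_+e^s-P_-e^{-s})}{\Delta}\,ds=\oint_{|s|=\epsilon N}\sigma\,ds+o(1)=-\pi i\lambda^2+o(1),
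\]
which is again a contradiction.
\end{proof}

\begin{remark}
Theorem \ref{main} is asymptotic in $N$ for fixed $(q,\alpha,\lambda)$, and it concerns the exponent only. It gives no bound on overshoot, on robustness margins, or on the basin of attraction of the non-linear loop. The upper bounds apply to all controllers of the given order, and thus to every structured $H_\infty$-design.
\end{remark}

\section*{Conclusion}
For the linearized anti-stable wave equation with a dynamic boundary condition, we have determined how the controller order must grow with the required decay rate. With the top velocity alone, each unit of rate costs asymptotically $1/\ell\approx1.51$ states, whatever the damping and anti-damping. Adding the bit velocity divides this cost by a factor between two and three. With the bit velocity alone, any positive in-domain damping makes the cost exponential in the rate. The exact constant for two measurements remains open.

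\end{document}
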